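# In Two or More Dimensions, Almost-Sure Safety of Controlled Brownian Motion Does Not Need the 1/h Rate on Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2023 letter of So, Clark and Fan identifies $1/h$ as the critical rate at which a drift must diverge to keep a scalar barrier $h$ positive with probability one. We ask how far this rate can be lowered on average over the level sets $\{h=s\}$. The system is a fully actuated Brownian motion in a smooth bounded domain of $\mathbb R^n$, and $h$ is the distance to the boundary. For $n\ge3$, we construct smooth safe feedbacks whose $L^p$ averages, for all $p<2$, tend to zero at any prescribed rate. For monotone $\gamma$ decaying more slowly than every power, a root mean square of at most $\gamma(s)/s$ is achievable exactly when $\int_0\gamma^2\,ds/s=\infty$. For $n=2$, we consider safe feedbacks under which the state does not converge to the boundary. For the same class of $\gamma$ and every $1\le p<\infty$, an $L^p$ average of at most $\gamma(s)/s$ is then achievable exactly when $\int_0\gamma^p\,ds/(s\log(1/s))=\infty$.

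## 1 Introduction

The letter [1] used Brownian motion to refute the almost-sure guarantee claimed for stochastic zero-control barrier functions in [2]. It also gave a valid condition, under which the ratio $\tilde\mu/\tilde\sigma^2$ of the drift of $h$ to its squared diffusion grows at least like $1/h$. Feller's test showed that no smaller power suffices when this ratio depends on $h$ alone. The same rate arises in the barrier conditions of [3], the score-based controllers of [4] and state-constrained optimal control [5]. These controllers push at every point near the boundary.

In this letter, we show that a safe feedback may vanish on most of each level set of $h$, and we give sharp tests for its average size. In dimension three and higher, thin channels can collect the state and carry it inward. In the plane, we prove a lower bound showing that such channels give no advantage over gradient feedbacks.

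The closest averaged results we know concern elliptic operators with singular drift [6, 7, 8]. They impose scale-invariant bounds at every location, which exclude the concentration used here. Hajek [9] showed that, under an $L^1$ budget, a rotationally symmetric drift need not minimize a mean hitting time in a disk. Our proofs borrow the ideas of unavoidable families of balls [10, 11], of patching nearly optimal strategies into a stationary one [12], and of the Bers–Vekua similarity principle [13]. The argument in Section 3 is a standard use of Girsanov's theorem. The contributions are the matching constructions and the planar lower bound.

## 2 Theorem Statements and a Simple Example

Let $D\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set with smooth boundary, and let $h(x)=\operatorname{dist}(x,\partial D)$. We consider
$$dx_t=u(x_t)\,dt+dW_t,\tag{1}$$
where the *feedback* $u:D\to\mathbb R^n$ is locally Lipschitz. Let $T_\epsilon$ be the hitting time of $\{h\le\epsilon\}$, and let $T=\lim_{\epsilon\downarrow0}T_\epsilon$.

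**Definition (Safe and recurrent feedbacks).** A feedback is *safe* if $\Pr(T=\infty)=1$ for every initial state. It is *recurrent* if, in addition, $\limsup_{t\to\infty}h(x_t)>0$ almost surely.

A feedback is recurrent if and only if some compact subset of $D$ is hit before $T$ almost surely from every initial state. In that case the expected total time spent in any ball is infinite [14, Chs. 2 and 4].

Fix $\bar s<e^{-e}$ so that normal coordinates are valid on $\{h\le8\bar s\}$. We write $(\xi,s)$ for the point at distance $s$ along the inward normal at $\xi\in\partial D$. For $s\le\bar s$, let $\Sigma_s=\{h=s\}$ and
$$[u]_p(s)=\Big(\frac1{|\Sigma_s|}\int_{\Sigma_s}|u|^p\Big)^{1/p}.$$
The intrinsic distance on $\partial D$ is $d$, and its open balls $S(\xi,b)$ are called *caps*. The letters $c,C$ denote positive constants.

**Definition (Gain).** A *gain* is a nondecreasing function $\gamma:(0,\bar s]\to(0,\infty)$ such that $s^{-a}\gamma(s)\to\infty$ as $s\downarrow0$, for every $a>0$.

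We study the budget
$$[u]_p(s)\le\gamma(s)/s\qquad\text{for all }s\in(0,\bar s].\tag{2}$$

**Theorem 1.** *Let $n\ge3$.*

*(a) For every continuous $m:(0,\bar s]\to(0,\infty)$, there is a smooth recurrent feedback such that, for each $p\in[1,2)$, $[u]_p(s)\le m(s)$ for all sufficiently small $s$. It vanishes outside a fraction at most $m(s)$ of each $\Sigma_s$.*

*(b) Let $\gamma$ be a gain and $p=2$. If*
$$\int_0^{\bar s}\frac{\gamma(s)^2}{s}\,ds=\infty,\tag{3}$$
*then a smooth recurrent feedback satisfies (2). Otherwise, no feedback satisfying (2) is safe.*

**Theorem 2.** *Let $n\ge2$, let $\gamma$ be a gain, and let $1\le p<\infty$. If*
$$\int_0^{\bar s}\frac{\gamma(s)^p}{s\log(1/s)}\,ds=\infty,\tag{4}$$
*then a smooth recurrent gradient feedback satisfies (2). Otherwise, no gradient feedback satisfying (2) is recurrent, and when $n=2$ no feedback at all satisfying (2) is recurrent.*

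**Example (Unit ball).** Take $u=\gamma\nabla h/h$ near the unit sphere, with $\gamma$ constant. Then $h(x_t)$ has $\tilde\sigma=1$ and $\tilde\mu=\gamma/h+O(1)$. By Feller's test, as in [1], this feedback is safe exactly when $\gamma\ge1/2$. By comparison, no feedback with $|u|\le\gamma/h$ does better, so the pointwise rate cannot be improved.

In contrast, recurrent feedbacks meet each of the following bounds, even after multiplication by an arbitrarily small positive constant.

| | Mean of the control magnitude | Root mean square |
|---|---|---|
| $n=2$, or gradient feedback | $1/(s\log\log(1/s))$ | $1/(s\sqrt{\log\log(1/s)})$ |
| $n\ge3$ | any positive continuous function | $1/(s\sqrt{\log(1/s)})$ |

For recurrent feedbacks, none of the three logarithmic factors can be raised to a higher power.

## 3 The Root Mean Square Cannot Be Too Small

We use the following estimate of Widman and Zhao [15, 16]. For $n\ge3$, the Green function of Brownian motion in $D$ satisfies
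$$G(x,y)\asymp\min\big\{|x-y|^{2-n},\ h(x)h(y)|x-y|^{-n}\big\}.\tag{5}$$

*Proof of the negative part of Theorem 1(b).* If (2) holds and (3) fails, then $\int_Dh|u|^2<\infty$. Let $B$ be a Brownian motion started at $x_0$, with exit time $\tau$ from $D$. By (5),
$$\mathbb E\int_0^\tau|u(B_t)|^2dt=\int_DG(x_0,y)|u(y)|^2dy<\infty.$$
Hence the stochastic exponential $\mathcal E_t$ of $\int_0^t u(B)\cdot dB$ has a strictly positive limit $\mathcal E_\tau$. Apply Girsanov's theorem up to the hitting time of $\{h\le\epsilon\}$, and then Fatou's lemma. This gives
$$\Pr(T\le1)=\lim_{\epsilon\downarrow0}\Pr(T_\epsilon\le1)\ge\mathbb E[\mathcal E_\tau;\ \tau\le1]>0.\qquad\square$$

## 4 Thin Channels Are Safe in Dimension Three and Higher

We need three lemmas. The first moves the state along a channel, the second makes it enter one, and the third removes the memory from the controller.

A *chain* is a finite sequence of open balls $B_i=B(z_i,r_i)$, $0\le i\le N$, with closures in $D$, together with *strengths* $K_i\ge4n$, such that
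$$|z_{i+1}-z_i|+r_i/4\le r_{i+1}/2.$$
Its *inlet* is $\bar B(z_0,r_0/2)$, its *outlet* is $\bar B(z_N,r_N/4)$, and its *leak* is $\sum_ie^{-K_i/2}$. The *envelope* of any family of balls with strengths is the function $\sup_i(K_i/r_i)\mathbf 1_{B_i}$.

**Lemma 3.** *From any point of the inlet, an adapted control bounded by the envelope reaches the outlet, without leaving the chain, with probability at least one minus the leak.*

*Proof.* Starting in $\bar B(z_i,r_i/2)$, push toward $z_i$ at speed $K_i/r_i$. While $R=|x_t-z_i|$ lies in $(r_i/4,r_i)$, it has unit diffusion and drift
$$\frac{n-1}{2R}-\frac{K_i}{r_i}\le-\frac{K_i}{2r_i}.$$
Thus $e^{K_iR/r_i}$ is a supermartingale, and $R$ reaches $r_i$ before $r_i/4$ with probability at most $e^{-K_i/2}$. Once $R\le r_i/4$, the state lies in $\bar B(z_{i+1},r_{i+1}/2)$, and we repeat. $\square$

**Lemma 4.** *Let $n\ge3$. Let $S(\xi_l,b_l)$ be finitely many disjoint caps such that the caps $S(\xi_l,3b_l)$ cover $\partial D$. Take $t_l\ge b_l$, put $z_l=(\xi_l,t_l)$, and define $r_l\le t_l/2$ by $(2r_l)^{n-2}t_l=b_l^{n-1}$. If $2\max_lt_l\le h(x)\le\bar s$, then Brownian motion from $x$ hits $\bigcup_l\bar B(z_l,r_l/2)$ before $\partial D$ with probability at least $c(D)>0$.*

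**Lemma 5.** *Let $M:D\to[0,\infty)$ be locally bounded and lower semicontinuous, let $c>0$, and let $a\in(0,\bar s]$. Suppose that from every point of $\{0<h<a\}$, some adapted control with $|u_t|\le M(x_t)$ reaches $\{h\ge a\}$ before $T$ with probability at least $c$. Then there is a smooth recurrent feedback with $|u|\le M$.*

Lemmas 4 and 5 are proved in Appendices A and B.

### 4.1 Averages below the second power can be arbitrarily small

*Proof of Theorem 1(a).* We work in stages $j=1,2,\dots$, with $\sigma_j=4^{-j}\bar s$ and $p_j=2-1/j$. Constants may depend on $j$.

**Inlets.** For small $b$, take a maximal $2b$-separated set $\xi_1,\dots,\xi_N$ in $\partial D$. Apply Lemma 4 with $b_l=b$ and the staggered heights $t_l=\sigma_j(1+l/N)$. With $r=b^{(n-1)/(n-2)}$, we have $r_l\asymp r$ and $N\asymp r^{2-n}$. The balls $\bar B(z_l,r_l/2)$ are the inlets of stage $j$. Stage 1 consists of its inlets only.

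**Funnels.** For $j\ge2$, place the concentric balls $B(z_l,2^{-i}r_l)$, $i\ge0$, at each $z_l$, with strengths $4n+4j+2i$. Each such funnel has leak at most $e^{-2j}$.

Because the heights are staggered, a level set meets at most $C(1+Nr)\le Cr^{3-n}$ funnels. A ball of radius $\varrho$ meets a level set in area at most $C\varrho^{n-1}$. The integral over any $\Sigma_s$ of the $p_j$-th power of the funnels' envelope is therefore at most
$$Cr^{3-n}\sum_{i\ge0}(1+i)^2(2^{-i}r)^{n-1-p_j}\le Cr^{2-p_j}.$$
This is as small as we wish when $b$ is small. Fix such a $b$.

**Tubes.** Join each $z_l$ to the center of an inlet of stage $j-1$, over the same component of $\partial D$, by a Lipschitz curve $t\mapsto(\xi(t),t)$. Constants may now depend on these finitely many curves.

Stop the funnel at a radius $\varrho=2^{-i}r_l$. Continue along the curve with balls of radius $\varrho$ and strength $4\log(1/\varrho)$. Space their centers equally in $t$, with steps comparable to $\varrho$ and consecutive distances at most $\varrho/4$.

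This tube has at most $C/\varrho$ balls, so its leak is at most $C\varrho$. A level set meets at most $C$ of them, so the tube contributes at most $C\varrho^{n-1-p_j}\log^2(1/\varrho)$ to the integral. Both bounds tend to zero with $\varrho$, because $p_j<2\le n-1$.

**Assembly.** We can thus arrange that every chain of stage $j\ge2$ has leak at most $2e^{-2j}$ and has its outlet in an inlet of stage $j-1$. We can also arrange that the envelope $M_j$ of the stage is supported in $\{\sigma_j/2\le h\le3\sigma_{j-1}\}$ and satisfies
$$\sup_s\,[M_j]_{p_j}(s)\le2^{-j}\min_{[\sigma_j/2,\bar s]}m.$$
The function $M=\sup_{j\ge2}M_j$ is locally bounded and lower semicontinuous.

Given an initial state with $h<\sigma_1/2$, choose $j$ large. Use zero control until an inlet of stage $j$ is hit, and then follow the chains to stage 1. Since $\sum_{j\ge2}2e^{-2j}<1/2$, Lemmas 3 and 4 show that this reaches $\{h\ge\sigma_1/2\}$ with probability at least $c(D)/2$. Lemma 5 gives a smooth recurrent feedback with $|u|\le M$.

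We have $[M]_p(s)\le m(s)$ whenever all stages meeting $\Sigma_s$ have $p_j\ge p$. For $p<2$ this holds for small $s$, and for $p=1$ it holds for all $s$. Since $M\ge1$ wherever $M\ne0$, the case $p=1$ also bounds the fraction of $\Sigma_s$ on which $u\ne0$. $\square$

### 4.2 Merging the channels attains the root mean square bound

At $p=2$ and $n=3$, a tube no longer becomes cheap as it becomes thin. We therefore merge the tubes into trees.

*Proof of the positive part of Theorem 1(b).* We prove slightly more: for any $1\le p<\infty$, the budget (2) can be met if $\int_0\gamma^p\,ds/s=\infty$.

Let $s_j=2^{-j}$ and $\epsilon_j=\delta\gamma(s_j/2)^p$ for $j>j_0$. We will choose $\delta$ small and then $j_0$ large, and constants depend on neither. The sequence $\epsilon_j$ is nonincreasing and has infinite sum.

**Inlets.** Choose caps $A_j$ of radius $\epsilon_j^{1/(n-1)}$ in rounds. Center each cap at a point not yet covered in the current round, and start a new round once $\partial D$ is covered. Within a round, the concentric caps of half the radius are disjoint. Since $\sum\epsilon_j=\infty$, every round ends.

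For $i\ge0$, let $N_i$ be a maximal $2^{-i}$-separated subset of $\partial D$. Put $N_i=N_0$ for $i<0$. As $j$ runs through one round, the caps $S(\xi,s_j)$ with $\xi\in N_j$ that meet $A_j$ cover $\partial D$. Vitali's lemma selects disjoint ones whose triples cover $\partial D$. Lemma 4 applies to them with $b_l=t_l=s_j$, and gives inlets $\bar B((\xi,s_j),s_j/4)$.

**Chains.** For each inlet, set $\xi_0=\xi$. Let $\xi_{i+1}$ be the point of $N_{j-2i-2}$ nearest to $\xi_i$, with a fixed rule for ties. Then $d(\xi_i,\xi_{i+1})\le4^{i+1}s_j$.

For $0\le i<j-j_0$, write $k=j-i$. Leg $i$ runs above a fixed shortest geodesic from $(\xi_i,s_k)$ to $(\xi_{i+1},s_k)$, and then along the normal to $(\xi_{i+1},2s_k)$. Place balls of radius $s_k/2$ along it, including at both ends, with consecutive centers at most $s_k/8$ apart. Identical legs receive identical balls.

If $i<k$, at most $C2^i$ balls are needed. If $i\ge k$, then $\xi_i=\xi_{i+1}\in N_0$, and at most $C$ balls are needed. Give them strength $K_0+4\min(i,k)$. The legs together form a chain with outlet in $\{h\ge s_{j_0}/2\}$. Its leak is at most
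$$Ce^{-K_0/2}\sum_{q\ge0}(2e^{-2})^q\le1/2$$
for a fixed large $K_0$.

**Cost.** Fix $k$, and let $M_k$ be the envelope of all balls of radius $s_k/2$. The legs with $i\ge k$ supply at most $C$ distinct balls in total.

A leg with $i<k$ is determined by $\xi_i\in N_{k-i}$, which lies within $C2^{i-k}$ of $A_{k+i}$. There are at most $C(1+\epsilon_k2^{(k-i)(n-1)})$ such points. Hence
$$\begin{aligned}\int_{\Sigma_s}M_k^p&\le Cs_k^{n-1-p}\Big[k^p+\sum_{i<k}(1+i)^p2^i\big(1+\epsilon_k2^{(k-i)(n-1)}\big)\Big]\\&\le Cs_k^{-p}\Big[k^ps_k^{n-2}+\epsilon_k\sum_{i\ge0}(1+i)^p2^{-i(n-2)}\Big].\end{aligned}$$
The last series converges because $n\ge3$. Since $\gamma$ is a gain, $k^ps_k^{n-2}\le\epsilon_k$ once $j_0$ is large.

Moreover, $M_k$ vanishes on $\Sigma_s$ unless $s_k/2<s<5s_k/2$, and in that case $\epsilon_k\le\delta\gamma(s)^p$. Thus $M=\sup_kM_k$ is locally bounded and lower semicontinuous, with
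$$[M]_p(s)^p\le C\delta\,\gamma(s)^p/s^p.$$
Choose $\delta\le1/C$. From an initial state with $h<s_{j_0}/2$, wait with zero control for an inlet of a sufficiently late round, and then follow its chain. Lemmas 3–5 finish the proof. $\square$

## 5 Gradient Feedbacks Obey a Stricter Test

We use the Dirichlet principle [14, Ch. 6]. A feedback $u=-\frac12\nabla\Phi$ is recurrent if and only if, for every compact $K\subset D$,
$$\inf\int_De^{-\Phi}|\nabla v|^2=0,\tag{6}$$
where $v$ ranges over compactly supported Lipschitz functions equal to $1$ on $K$.

Write $L=\log(1/h)$ and $\ell=\log L$. If (2) holds and (4) fails, then
$$\int_{\{0<h<\bar s\}}\frac{h^{p-1}|u|^p}{L}<\infty.\tag{7}$$

*Proof of Theorem 2 for gradient feedbacks.*

**Necessity.** Under (7), $\int_0^{\bar s}(t|u(\xi,t)|)^p\,dt/(t\log(1/t))$ is finite for almost every $\xi$. Dominated convergence gives $\int_s^{\bar s}(t|u|)^p\,dt/t=o(\log(1/s))$. Hölder's inequality then gives $\int_s^{\bar s}|u|\,dt=o(\log(1/s))$.

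Hence $R(\xi)=\int_0^{\bar s}e^{\Phi(\xi,s)}ds$ is finite for almost every $\xi$. Take $K=\{h\ge\bar s\}$. Cauchy–Schwarz along each normal bounds the infimum in (6) below by $c\int_{\partial D}R^{-1}>0$.

**Sufficiency.** We build closed walls whose distance from $\partial D$ varies, so that each level set meets only a small part of a wall.

Let $\theta:\partial D\to[0,1]$ be the distance to a finite net with mesh smaller than the injectivity radius. Then $\theta$ is Lipschitz, and $\{\theta\in I\}$ has area at most $C|I|$ for every interval $I$.

Put $\epsilon_k=\delta\gamma(\exp(-e^{k+3}))^p$. By (4), $\sum\epsilon_k=\infty$. Given a large integer $k_0$, let $\eta$ be the continuous piecewise linear function on $[0,1]$ that starts at $k_0$ and rises from $k$ to $k+1$ over an interval of length $\epsilon_k$. It is bounded because the sum diverges. At the point $(\xi,s)$, set $\omega=\ell-\eta(\theta(\xi))$.

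On $\Sigma_s\cap\{|\omega|<2\}$, only pieces with $|k-\ell|\le3$ occur. For these, $s^{e^6}\le\exp(-e^{k+3})\le s$. Since $\gamma$ is a gain,
$$\sqrt s\le\epsilon_k\le\delta\gamma(s)^p$$
when $k_0$ is large. So $\{|\omega|<2\}$ occupies a fraction at most $C\delta\gamma(s)^p$ of $\Sigma_s$, and $|\nabla\omega|\le C/(hL)$ on it. Here $C$ does not depend on $\delta$.

Mollify $3L(1-|\omega|)_+$ at a sufficiently small scale. The result $\Phi$ is smooth and supported in $\{|\omega|<2\}$. It satisfies $|\nabla\Phi|\le C/h$ everywhere and $\Phi\ge2L$ on $\{|\omega|\le1/4\}$. For small $\delta$, the feedback $-\frac12\nabla\Phi$ satisfies (2).

The function $v=\min\{1,(-4\omega)_+\}$, extended by $1$ to $\{h\ge\bar s\}$, has compact support and
$$\int_De^{-\Phi}|\nabla v|^2\le C\operatorname{vol}\{|\omega|\le1/4\}.$$
The right side tends to zero as $k_0\to\infty$. Add the functions $\Phi$ for a sequence of $k_0$ growing so fast that the walls occupy disjoint ranges of $h$. The resulting feedback satisfies (2) and (6). $\square$

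## 6 In the Plane, No Recurrent Feedback Beats the Gradient Test

We first state a lemma, proved in Appendix C. In this section $z=x+iy$ is a complex coordinate and $\bar\partial=\frac12(\partial_x+i\partial_y)$.

**Lemma 6.** *Let $1\le p<\infty$. Let $F$ be $C^1$ on $\{|z|\le4,\ y\ge0\}$ with $|\operatorname{Im}F|\le\pi/2$. Extend $\bar\partial F$ by zero, and put*
$$A=1+\int_0^4\|\bar\partial F(\cdot+iy)\|_{L^p(\mathbb R)}\,dy.$$
*There is a real number $\kappa$ such that, for all $y\in[0,1]$ and $\lambda>0$,*
$$\big|\{x\in[0,1]:|\operatorname{Re}F(x+iy)-\kappa|>\lambda\}\big|\le C_p(A/\lambda)^p.$$

The next result completes the proof of Theorem 2.

**Theorem 7.** *Let $n=2$. A feedback satisfying (7) for some $1\le p<\infty$ is not recurrent. In particular, no recurrent feedback belongs to $L^1(D)$.*

*Proof.* We bound the occupation density of the process by an induction that starts at the boundary and moves inward.

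**Coordinates.** Each component of $\{0<h<\bar s\}$ is conformally equivalent to a round annulus. By the Kellogg–Warschawski theorem, the map and its inverse are smooth up to the boundary. Taking a logarithm and rescaling gives conformal coordinates with $x$ periodic and $y\asymp h$, in which both the period and the range of $y$ exceed $20$. We transform vector fields as 1-forms. This changes $|u|$ by a bounded factor, and preserves fluxes and the property of being divergence-free.

Let $s_k=2^{-2^k}$, so that $s_{k+1}=s_k^2$. Let $D_N$ be $D$ with the sets $\{y\le s_N\}$ removed. Start the process from a fixed smooth probability density $\varphi$ supported in $\{h>\bar s\}$. Let $\rho=\rho_N\ge0$ be the density of its expected occupation time before leaving $D_N$. Then $\rho\in C^1(\bar D_N)$ and
$$\tfrac12\Delta\rho-\operatorname{div}(\rho u)=-\varphi,\qquad\rho=0\text{ on }\partial D_N.$$
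The field $J=2\rho u-\nabla\rho$ is divergence-free off the support of $\varphi$. Its outward flux through $\partial D_N$ is nonnegative, with total $2$.

Work in one component, on the rectangle $[-5,5]\times[s_N,5]$. Define $\psi$ by $\partial_x\psi=J_2$ and $\partial_y\psi=-J_1$, and put $Z=\rho+i\psi$. Then
$$\bar\partial Z=\rho\,(u_1+iu_2).\tag{8}$$
On the bottom edge, $Z=i\psi_0(x)$, where $\psi_0$ is monotone with total variation at most $2$.

For $k_0\le k\le N$, with $k_0$ large and independent of $N$, define
$$E_k=\{x\in[0,1]:|Z(x+is_k)-i\psi_0(x)|\le s_k^{1/4}\}.$$
Note that $E_N=[0,1]$.

**One step of the induction.** Fix $k<N$ and write $s=s_k$. Divide $[0,1]$ into intervals $I=[x_I,x_I+s]$. Discard those on which $\psi_0$ varies by more than $s^{1/2}$. Their total length is at most $2s^{1/2}$.

For each remaining $I$, let
$$F=\log\big(Z-i\psi_0(x_I)+s^{1/2}\big).$$
The quantity inside the logarithm has real part greater than $\rho$. Hence $|\operatorname{Im}F|\le\pi/2$, and (8) gives $|\bar\partial F|\le|u|$.

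Apply Lemma 6 to $z\mapsto F(x_I+is^2+sz)$ with $\lambda=\frac1{10}\log(1/s)$. There is a number $\kappa_I$ such that $|\operatorname{Re}F-\kappa_I|\le\lambda$ on each of the segments $I+is^2$ and $I+is$, outside an exceptional set of length at most
$$\beta_I=\frac{Cs}{\lambda^p}\bigg[1+\int_{s^2}^{5s}\Big(\frac1s\int_{I^*}|u|^p\,dx\Big)^{1/p}dy\bigg]^p.$$
Here $I^*=[x_I-4s,x_I+4s]$. We claim that
$$|E_k\cap I|\ge|E_{k+1}\cap I|-\beta_I.\tag{9}$$

This is trivial unless $|E_{k+1}\cap I|>\beta_I$. In that case, some nonexceptional point $x+is^2$ of the lower segment has $x\in E_{k+1}$. At that point $|e^F|\le3s^{1/2}$. At every nonexceptional point of the upper segment, we therefore have
$$|e^F|\le3s^{1/2}e^{2\lambda}=3s^{3/10}.$$
At these points, $|Z-i\psi_0(x)|\le3s^{3/10}+2s^{1/2}\le s^{1/4}$, since $k_0$ is large. Thus $|E_k\cap I|\ge s-\beta_I$, which proves (9).

**Summing the losses.** Apply Hölder's inequality to the measure $dy/y$ on $[s^2,5s]$, which has mass at most $C\lambda$. The intervals $I^*$ have bounded overlap, and $\log(1/y)\le20\lambda$ in this range. Hence
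$$\sum_I\beta_I\le C\lambda^{-p}+C\int_{s^2}^{5s}\!\int_{-5}^5\frac{y^{p-1}|u|^p}{\log(1/y)}\,dx\,dy.$$
We have $\lambda\asymp2^k$, and the ranges $[s_k^2,5s_k]$ also have bounded overlap. Summing (9) and subtracting the discarded lengths gives
$$|E_{k_0}|\ge1-C2^{-k_0}-C\int_0^{5s_{k_0}}\!\int_{-5}^5\frac{y^{p-1}|u|^p}{\log(1/y)}\,dx\,dy.$$

By (7), we can fix $k_0$ so that the right side is positive. For every $N>k_0$, it follows that $\rho_N\le1$ somewhere on the fixed segment $[0,1]+is_{k_0}$. Harnack's inequality [17, Section 8.8] then bounds $\rho_N$ on a fixed disk, uniformly for large $N$. Letting $N\to\infty$, the expected total time spent in that disk is finite. So $u$ is not recurrent. $\square$

## 7 Conclusion

For the system (1) in a smooth bounded domain, the $1/h$ rate of [1] is sharp pointwise but not on average. When $n\ge3$, Theorem 1(a) and the argument of Section 3 show that a safe feedback in $L^p(D)$ exists exactly when $p<2$. In the plane, a recurrent feedback is never integrable, and (4) is the exact test for its averages.

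The averages here are spatial, and our feedbacks remain unbounded. We leave two cases open. For $n\ge3$ and $2<p<\infty$, we have shown only that $\int_0\gamma^p\,ds/s=\infty$ is sufficient and (3) is necessary. In the plane, the lower bound does not cover safe feedbacks under which $h(x_t)\to0$ as $t\to\infty$.

## A Proof of Lemma 4

Write $S_l=S(\xi_l,b_l)$ and
$$v(y)=\sum_l\min\{r_l^{n-2}G(y,z_l),\,C_0\}.$$
By (5), we can choose $C_0$ so that the $l$-th term is truncated only inside $\bar B(z_l,r_l/2)$. Then $v$ is continuous, harmonic off these balls, and zero on $\partial D$. By optional stopping, the hitting probability is at least $v(x)/\sup v$.

**Lower bound on $v(x)$.** Let $x=(\xi,t)$, and consider the indices whose tripled caps meet $S(\xi,t)$. For these, $t/2\le|x-z_l|\le Ct$, so by (5) each term is at least $cb_l^{n-1}t^{1-n}$. Their tripled caps cover $S(\xi,t)$, so $\sum b_l^{n-1}\ge ct^{n-1}$. Hence $v(x)\ge c$.

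**Upper bound on $v$.** Let $y\in D$ and $t=h(y)$. If $|y-z_l|\ge t/2$, then $t_l\le3|y-z_l|$, and so $|y-\zeta|\le7|y-z_l|$ for $\zeta\in S_l$. By (5) and disjointness, these terms sum to at most
$$C\int_{\partial D}t\,|y-\zeta|^{-n}d\zeta\le C.$$

If $|y-z_l|<t/2$, then $t_l\asymp t$ and $t\le\bar s$, so we can write $y=(\xi,t)$. At most one index has $\xi\in S_l$, and its term is at most $C_0$. For the others, every $\zeta\in S_l$ satisfies
$$d(\xi,\zeta)\le2d(\xi,\xi_l)\le C|y-z_l|\le Ct.$$
By (5), these terms sum to at most $Ct^{-1}\int_{S(\xi,Ct)}d(\xi,\zeta)^{2-n}d\zeta\le C$. $\square$

## B Proof of Lemma 5

**Step 1: the optimal return probability is one.** Fix $s\le a$ and $q>n$. On $U=\{\epsilon<h<s\}$, let $w_\epsilon\in W^{2,q}(U)$ solve
$$\tfrac12\Delta w+M|\nabla w|=0,\qquad w=1\text{ on }\Sigma_s,\quad w=0\text{ on }\Sigma_\epsilon.\tag{10}$$

To see that a solution exists, take $v\in C^1(\bar U)$ and solve the linear problem with drift $M\nabla v/(|\nabla v|+\eta)$. The solution is bounded in $W^{2,q}$ independently of $v$ and $\eta>0$ [17, Ch. 9]. Schauder's theorem gives a fixed point, and we let $\eta\downarrow0$ along a subsequence. The comparison principle holds for (10), because the difference of two solutions solves a linear equation with bounded drift.

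By Itô's formula for Sobolev functions [18, Ch. 2], $w_\epsilon$ dominates the probability of reaching $\Sigma_s$ before $\Sigma_\epsilon$ under any adapted control bounded by $M$. As $\epsilon\downarrow0$, $w_\epsilon$ increases to a function $w$ with $c\le w\le1$. Interior estimates show that $w$ solves the same equation on $\{0<h<s\}$, and it takes the value $1$ continuously on $\Sigma_s$.

Suppose that $m=\inf w<1$. Then $(w-m)/(1-m)$ is a nonnegative solution equal to $1$ on $\Sigma_s$. It dominates every $w_\epsilon$, so it is at least $c$, although its infimum is zero. Hence $w\equiv1$. By Dini's theorem, $w_\epsilon\to1$ uniformly on $\Sigma_{s/2}$.

**Step 2: smoothing.** The function $w_\epsilon$ solves the linear equation with drift $b=M\nabla w_\epsilon/|\nabla w_\epsilon|$, taken to be zero where the gradient vanishes. Since $M$ is lower semicontinuous, there are $b_i\in C_c^\infty(U)$ with $|b_i|\le M$ and $b_i\to b$ almost everywhere. By the Aleksandrov estimate [17, Theorem 9.1], the corresponding solutions converge uniformly to $w_\epsilon$.

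So for each $\delta>0$, there are $\epsilon<s/2$ and a feedback in $C_c^\infty(U)$, bounded by $M$, that reaches $\Sigma_s$ before $\Sigma_\epsilon$ with probability at least $1-\delta$ from every point of $\Sigma_{s/2}$.

**Step 3: patching.** Let $a_1=a$, and suppose $a_k$ has been chosen. For large $\beta$, the process $e^{\beta h(x_t)}$ is a submartingale on $\{a_k/2\le h\le a\}$ under every feedback bounded by $M$. Every such feedback therefore reaches $\Sigma_a$ before $\Sigma_{a_k/2}$, starting from $\Sigma_{a_k}$, with probability at least some $c_k>0$.

Apply Step 2 with $s=a_k$ and $\delta=c_k/k$. Call the resulting feedback $u_k$, and put $a_{k+1}=\epsilon$. The sum $u=\sum_ku_k$ is smooth and bounded by $M$.

Under $u$, let $q_k$ be the supremum, over initial states in $\Sigma_{a_k}$, of the probability of reaching $\Sigma_{a_{k+1}}$ before $\Sigma_a$. The strong Markov property gives
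$$q_k\le(1-c_k)(c_k/k+q_k),$$
so $q_k\le1/k$. Letting $k\to\infty$, the compact set $\{h\ge a\}$ is hit almost surely from every initial state. $\square$

## C Proof of Lemma 6

Extend $F$ to the disk $|z|<4$ by $F(\bar z)=\overline{F(z)}$. In this disk, its distributional derivative $\bar\partial F$ is the measure
$$\mu=g\,dx\,dy-\operatorname{Im}F(x+i0)\,dx\,\delta_0(dy),$$
where $g$ consists of the original $\bar\partial F$ and its conjugate reflection. The total variation of $\mu$ is at most $CA$.

Let $\mathcal C\mu=(\pi z)^{-1}*\mu$. By Weyl's lemma, $H=F-\mathcal C\mu$ is holomorphic in the disk. The $L^1$ norm of $\operatorname{Im}H$ there is at most $CA$. Interior estimates and the Cauchy–Riemann equations give $|\operatorname{Re}H-\kappa|\le CA$ on $|z|\le2$, where $\kappa=\operatorname{Re}H(0)$.

Let $P_y$ be the Poisson kernel and $\mathcal H$ the Hilbert transform. A density $f$ on the horizontal line at height $t$ has, at height $y\ne t$, the Cauchy transform
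$$\mathcal H(P_{|y-t|}*f)-i\operatorname{sgn}(y-t)\,P_{|y-t|}*f.$$
Integrate over the horizontal slices of $\mu$. The integral commutes with $\mathcal H$ in $L^2$, because the densities are bounded and compactly supported. On each line at height $y>0$, Minkowski's inequality gives
$$\mathcal C\mu=\mathcal Hf_1+f_2,\qquad\|f_1\|_p+\|f_2\|_p\le CA.$$

The Hilbert transform is of weak type $(p,p)$ for $1\le p<\infty$ [19]. This proves the claim for $y>0$ and $\lambda\ge2CA$. For smaller $\lambda$, it holds trivially after enlarging $C_p$. The case $y=0$ follows from continuity of $F$ and Fatou's lemma. $\square$
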